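# THE PRECONVEX CLASS OF MEMORYLESS BROYDEN METHODS IS EXPONENTIALLY FASTER THAN BFGS IN A NARROW VALLEY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the preconvex class ($\theta>1$) of the memoryless spectral-scaling Broyden family can be provably faster than its BFGS member ($\theta=1$). We consider convex $C^2$ functions with bounded level sets whose Hessian is at most $L$, and at least $m$ on a fixed hyperplane. No growth condition is imposed in the remaining direction. Suppose that the parameters lie in $[\theta_{\min},5]$, that $(L-m)/\sqrt{Lm}<1-1/\theta_{\min}$, and that the strong Wolfe conditions hold with a sufficiently small fixed tolerance. We show that accuracy $\varepsilon$ is reached in $O(\log^3(1/\varepsilon))$ iterations, in any dimension. Near a nondegenerate minimizer with condition number $\kappa$, each digit then costs $O(\log\kappa)$ iterations. On the same class, a digit can cost order $\sqrt\kappa$ iterations for $\theta=1$ and order $\kappa$ for each fixed $\theta\in(0,1)$. Examples show that neither the codimension one nor a bound on $L/m$ can be dropped.

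*Key words and phrases.* Unconstrained optimization, memoryless quasi-Newton method, Broyden family, preconvex class, iteration complexity.

## 1. Introduction

We study the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, with gradient $g$, by iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A memoryless quasi-Newton method [13] obtains $d_k$ from one update of the identity matrix. Nakayama, Narushima and Yabe [11] used the spectral-scaling Broyden family for this update:

$$d_k=-\Big(I-u_{k-1}u_{k-1}^T+\hat\gamma_{k-1}\frac{s_{k-1}s_{k-1}^T}{s_{k-1}^Ty_{k-1}}+\theta_{k-1}w_{k-1}w_{k-1}^T\Big)g_k, \tag{1}$$

where

$$u_k=\frac{y_k}{\|y_k\|},\qquad w_k=\frac{\|y_k\|}{s_k^Ty_k}s_k-u_k,\qquad \hat\gamma_k=\theta_k\frac{\|y_k\|^2}{s_k^Ty_k}.$$

The scaling $\hat\gamma_k$ is their choice (54). The range $\theta\in[0,1]$ is the convex class, $\theta=1$ is BFGS, and $\theta>1$ is the preconvex class.

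The authors of [11] proved global convergence for constant $\theta\in(0,2)$. In their experiments, values above $1$ did better than values below $1$, and some variable preconvex choices did slightly better than BFGS. Their theory does not distinguish the two classes. For full-memory methods, the preconvex class was studied by Zhang and Tewarson [14], Byrd, Liu and Nocedal [1], and Liu and Vander Wiel [10]. There the parameter has no effect on the iterates under exact line searches (Dixon [5]). With limited memory it does have an effect, and the classical result favors BFGS, the only member with quadratic termination (Kolda, O'Leary and Nazareth [7]).

We therefore ask: *is there a natural class of problems on which the memoryless preconvex class has a better order of complexity than memoryless BFGS?*

The answer is yes. The class consists of narrow valleys: convex functions with Hessian at most $L$, and at least $m$ on a hyperplane. The valley may be curved, and its floor may be arbitrarily flat. We prove the following.

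- Let $\theta_k\in[\theta_{\min},5]$ and $(L-m)/\sqrt{Lm}<1-1/\theta_{\min}$, and use strong Wolfe steps with a small fixed tolerance. Then $O(\log^3(1/\varepsilon))$ iterations suffice (Theorem 3.5). Near a nondegenerate minimizer, a digit costs $O(\log\kappa)$ iterations (Corollary 3.6).
- For constant $\theta\in(0,1]$, a digit can cost order $\sqrt\kappa+(1-\theta)\kappa$ iterations. This happens with exact line searches, with $d_0=-g_0$, and with $L/m$ arbitrarily close to $1$ (Theorem 4.2).
- For strictly convex quadratics in three variables, with exact line searches and no safeguard, the logarithmic bound holds for every $\theta>1$. The constant depends on $\theta$ and on the ratio of the two largest eigenvalues (Theorem 4.1).

The condition on $L/m$ is restrictive. It allows $L/m\le1.64$ for $\theta_{\min}=2$, and $L/m\le2.18$ for $\theta_{\min}=5$. Proposition 4.4 shows that some such bound is necessary, however the parameters are chosen.

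The closest upper bounds known to us concern specially designed step sizes. Kelner et al. [6] obtain polylogarithmic dependence on $\kappa$ for sums of non-interacting strongly convex functions, using information about their scales. Davis, Drusvyatskiy and Jiang [4] obtain a local $O(\log^2(1/\varepsilon))$ bound under quartic growth by interlacing short steps with Polyak steps. Both works allow several flat directions. Theorem 3.5 allows only one, but it is global and needs neither separability nor a growth condition. It also applies to the existing iteration (1), without a step size schedule or knowledge of the minimum value.

With exact line searches, memoryless BFGS is the Hestenes–Stiefel, or Polak–Ribière, method. Its worst-case rates were studied in [3], and its linear convergence from a nonstandard first direction in [2, 12]. Our slow orbits extend the example of Crowder and Wolfe [2].

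Section 2 derives elementary properties of (1). Section 3 proves the complexity bound. Section 4 compares the two classes and examines the assumptions.

## 2. Memoryless quasi-Newton method based on the preconvex class

For $k\ge1$, put

$$a_k=u_{k-1}^Tg_k,\qquad \bar g_k=g_k-a_ku_{k-1},\qquad h_k=\|\bar g_k\|,\qquad e_k=\|y_{k-1}\|\frac{s_{k-1}^Tg_k}{s_{k-1}^Ty_{k-1}}.$$

Thus $a_k^2+h_k^2=\|g_k\|^2$, and $e_k$ measures the line search error. With $\theta=\theta_{k-1}$, formula (1) becomes

$$d_k=-\bar g_k+\theta(a_k-2e_k)w_{k-1}-\theta e_ku_{k-1}. \tag{2}$$

Writing $\tau_k=-g_k^Td_k$, we get

$$\tau_k=h_k^2+\theta(a_k-e_k)^2+\theta e_k^2. \tag{3}$$

The safeguard (34)–(36) of [11] replaces (2) by $d_k=-g_k$ when $a_k\le2e_k$. Unless stated otherwise, our results hold with or without it. We allow any descent direction $d_0$, and we assume $g_k\neq0$ for all $k$.

The step sizes satisfy the strong Wolfe conditions

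$$f_k-f_{k+1}\ge-\delta g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le-\sigma g_k^Ts_k, \tag{4}$$

where $0<\delta<\sigma\le1/20$. They imply

$$(1-\sigma)|g_k^Ts_k|\le s_k^Ty_k\le\frac2\delta(f_k-f_{k+1}),\qquad |e_{k+1}|\le2\sigma\|y_k\|. \tag{5}$$

In Sections 2 and 3 we fix constants $\theta_{\min}$ and $T$ and require

$$1<\theta_{\min}\le\theta_k\le5,\qquad 0<T<\frac12\Big(1-\frac1{\theta_{\min}}\Big). \tag{6}$$

Let $\omega_k=\|g_k\|\|d_k\|/\tau_k\ge1$, the secant of the angle between $d_k$ and $-g_k$. We call step $k$ *short* if $\|y_k\|<\|g_k\|/10$.

**Proposition 2.1.** *Under (4) and (6),*

$$\|y_k\|\ge(1-\sigma)\frac{\|g_k\|}{\omega_k},\qquad \omega_{k+1}\le\sqrt{22}\,\frac{\|s_k\|\|y_k\|}{s_k^Ty_k}\le5\,\omega_k\frac{\|y_k\|}{\|g_k\|}. \tag{7}$$

*In particular, $\omega_{k+1}\le\omega_k/2$ if step $k$ is short.*

**Proof.** The first and last inequalities follow from (5). Put $\chi=\|s_k\|\|y_k\|/s_k^Ty_k\ge1$. Since $w_k\perp u_k$, we have $\|w_k\|\le\|w_k+u_k\|=\chi$. Omitting the index $k+1$, we obtain from (2) and (3)

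$$\|d\|\le\chi\big(h+\theta|a-e|+\theta|e|\big)\le\chi\sqrt{(1+2\theta)\tau},\qquad \tau\ge\|g\|^2/2.$$

Hence $\omega_{k+1}\le\sqrt{22}\,\chi$. If the safeguard is used, then $\omega_{k+1}=1$. □

The next proposition is where the preconvex class enters.

**Proposition 2.2.** *There is $c\in(0,1/10]$, depending only on $T$ and $\theta_{\min}$, such that*

$$\frac{h^2+\theta a^2}{h+\theta T|a|}\ge\sqrt2+a-h+4c$$

*whenever $a^2+h^2=1$, $h\ge0$ and $\theta_{\min}\le\theta\le5$.*

**Proof.** By compactness, it suffices to prove strict inequality with $c=0$. We may assume $a\ge0$. Since $\theta T<(\theta-1)/2\le2$ and $a\le1$,

$$\frac{h^2+\theta a^2}{h+\theta Ta}\ge\frac{h^2+\theta a^2}{h+(\theta-1)a/2}=2a+\frac{(a-h)^2}{h+(\theta-1)a/2}\ge2a+\frac{(a-h)^2}{\sqrt2+a+h}=\sqrt2+a-h.$$

The first inequality is strict if $a>0$, and the second is strict if $a=0$. □

We will use the potential $P_k=a_k-h_k$, which satisfies $|P_k|\le\sqrt2\|g_k\|$. Since $g_{k+1}=g_k+\|y_k\|u_k$,

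$$P_{k+1}=\|y_k\|+u_k^Tg_k-\|g_k-(u_k^Tg_k)u_k\|\ge\|y_k\|-\sqrt2\|g_k\|. \tag{8}$$

This potential can have either sign, like the Lyapunov functions used in hyperbolic dynamics [9]. We will show that, where the valley floor is nearly linear, a slightly modified potential increases in proportion to the gradient norm. The gradients must then decay geometrically or grow geometrically, and neither can continue for long.

## 3. Convergence rates in a narrow valley

**Assumption 1.** The function $f$ is $C^2$ on an open convex set $\mathcal N$ containing the iterates.

(i) The level set $\mathcal L=\{x\in\mathcal N\mid f(x)\le f_0\}$ has finite diameter $R$, and $\mathcal N$ contains all points within distance $2R$ of $\mathcal L$.

(ii) There are a hyperplane $\mathcal V$ through the origin and constants $0<m\le L$ such that, on $\mathcal N$,

$$0\preceq\nabla^2f\preceq LI,\qquad v^T\nabla^2f\,v\ge m\|v\|^2\quad(v\in\mathcal V),\qquad \frac{L-m}{2\sqrt{Lm}}\le T.$$

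Let $x^*$ be a minimizer in $\mathcal N$, with value $f^*$. Multiplying $f$ by a positive constant does not change the search rays. In the proofs we therefore take $L=1$ and $f^*=0$. Then $m>0.4$, and averaging the Hessian along a segment gives

$$\|g(x)-g(x')\|^2\le(x-x')^T\big(g(x)-g(x')\big)\qquad(x,x'\in\mathcal N). \tag{9}$$

We first describe the valley floor, which is a global version of the Morse ravine of [4]. Let $\nu$ be a unit normal of $\mathcal V$, and define

$$t(x)=\nu^Tx,\qquad \Phi(t)=\inf\{f(x)\mid x\in\mathcal N,\ t(x)=t\}.$$

The function $\Phi$ is convex. By convexity and (i), the set $\{x\in\mathcal N\mid f(x)\le3f_0\}$ is compact, and $\{x\in\mathcal N\mid f(x)\le2f_0\}$ has diameter at most $2R$. Where $\Phi(t)<3f_0$, the infimum is attained at a unique point $b(t)$, the function $\Phi$ is $C^1$, and $g(b(t))=\Phi'(t)\nu$. For $x\in\mathcal N$ above such a value of $t$, and with $b=b(t(x))$, assumption (ii) gives

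$$\frac m2\|x-b\|^2\le f(x)-\Phi(t(x))\le\frac12\|x-b\|^2,\qquad m\|x-b\|\le\|g(x)\|. \tag{10}$$

For $0<F\le2f_0$, the equation $\Phi(t)=F$ has two solutions $t_-(F)<t_+(F)$. Both slopes $|\Phi'(t_\pm(F))|$ are continuous and nondecreasing in $F$, and they lie in $[F/(2R),2R]$. We put

$$\Lambda(F)=\log|\Phi'(t_-(F))|+\log|\Phi'(t_+(F))|.$$

Let $\eta>0$ be a small number, to be fixed in Lemma 3.3. For $k\ge1$, put $D_k=f_{k-1}-f_{k+1}$ and $M_k=D_k/\eta$. We call the index $k$ *regular* if

$$M_k\le f_k/2\qquad\text{and}\qquad\Lambda(f_k+M_k)-\Lambda(f_k-M_k)\le\eta.$$

Implied constants in this section depend only on $T$, $\theta_{\min}$ and $\delta$. Until $\eta$ is fixed, they are independent of $\eta$.

**Lemma 3.1.** *Suppose that Assumption 1 holds, $\eta$ is sufficiently small, $k$ is regular, and step $k-1$ is not short. Let $S=[x_{k-1},x_k]\cup[x_k,x_{k+1}]$. Then there is a vector $z$ such that*

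$$z^Tg(x+\lambda z)=-1+O(\eta)\qquad(x\in S,\ |\lambda|\le M_k/4). \tag{11}$$

**Proof.** Write $D=D_k$ and $M=M_k$. Let $j\in\{k-1,k\}$ and $x\in[x_j,x_{j+1}]$. By (5), (9) and convexity,

$$\|g(x)-g_j\|^2\le s_j^Ty_j=O(D),\qquad f_j-D/\delta\le f(x)\le f_j.$$

Also $\|g_{k-1}\|\le10\|y_{k-1}\|=O(\sqrt D)$. Hence $\|g\|=O(\sqrt D)$ on $S$, and (10) gives

$$\|x-b(t(x))\|=O(\sqrt D),\qquad\Phi(t(x))=f_k+O(D)\qquad(x\in S). \tag{12}$$

Since $S$ is connected and $\eta$ is small, $t(S)$ lies in one of the two intervals $t_\pm([f_k-M,f_k+M])$. Let $b_0$ and $b_1$ be the points $b(t)$ above the endpoints of this interval, with $f(b_0)=f_k+M$ and $f(b_1)=f_k-M$. Define

$$z=\frac{b_1-b_0}{2M},\qquad \ell(\lambda)=\frac{b_0+b_1}2+\lambda z\qquad(|\lambda|\le M).$$

The function $\Phi(t(\ell(\lambda)))$ has mean slope $-1$. By regularity, its slope varies by a factor of at most $\exp(\eta)$. Therefore

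$$\Phi(t(\ell(\lambda)))=f_k-\lambda+O(D). \tag{13}$$

Convexity gives $f(\ell(\lambda))\le f_k-\lambda$. By (10), $\ell(\lambda)$ is thus within $O(\sqrt D)$ of $b(t(\ell(\lambda)))$.

Now let $x\in S$. By (12) and (13), $x=\ell(\lambda_x)+v$ with $\lambda_x=O(D)$, $v\in\mathcal V$ and $\|v\|=O(\sqrt D)$. The points $\ell(\lambda)+v$ are within $\|b_1-b_0\|\le2R$ of $x$, so they belong to $\mathcal N$. From (10) and (13),

$$f(\ell(\lambda)+v)+\lambda=f_k+O(D)\qquad(|\lambda|\le M).$$

The left side is convex in $\lambda$. Its derivative on $[-M/2,M/2]$ is therefore $O(D/M)=O(\eta)$. Since $|\lambda_x|\le M/4$ for small $\eta$, this proves (11). □

The Broyden vector $w_{k-1}$ can be very long. The next lemma shows that it is short modulo the direction $z$.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, $\operatorname{dist}(w_{k-1},\mathbb Rz)\le T+O(\sqrt\eta)$.*

**Proof.** Write $s=s_{k-1}$ and $y=y_{k-1}$. For small $\eta$ we have $\|y\|^2\le M_k/4$. By (9) and (11),

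$$\|g(x+\lambda z)-g(x)\|=O(\sqrt\eta\,\|y\|)\qquad(x\in S,\ 0\le\lambda\le\|y\|^2).$$

Consider the averaged Hessian

$$\bar A=\int_0^1\!\!\int_0^1\nabla^2f\big(x_{k-1}+\alpha s+\beta\|y\|^2z\big)\,d\alpha\,d\beta.$$

Integrating first in $\alpha$, or first in $\beta$, we find

$$\bar As=y+O(\sqrt\eta\,\|y\|),\qquad \bar Az=O(\sqrt\eta/\|y\|). \tag{14}$$

Moreover, $\|z\|\|y\|\ge|z^Tg_{k-1}|/10\ge1/20$, so $\|\bar Az\|=O(\sqrt\eta\,\|z\|)$.

Let $\Pi$ be the orthogonal projection onto $z^\perp$, and let $B=\Pi\bar A\Pi$. Then $\|B-\bar A\|=O(\sqrt\eta)$. By Assumption 1(ii), the second smallest eigenvalue of $\bar A$ is at least $m$. Hence the eigenvalues of $B$ on $z^\perp$ lie in $[m',1]$, where $m'=m-O(\sqrt\eta)$.

Write $s=\lambda z+v$ with $v\perp z$. Taking inner products with $g_{k-1}$ and $y$, and using (5) and (11), we get

$$|\lambda|/2\le2s^Ty+10\|y\|\|v\|,\qquad s^Ty=v^Ty+O(\eta|\lambda|).$$

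Thus $|\lambda|=O(\|y\|\|v\|)$, and in particular $v\ne0$. By (14), $y=Bv+O(\sqrt\eta(\|y\|+\|v\|))$. It follows that

$$y=Bv+O(\sqrt\eta\,\|v\|),\qquad s^Ty=v^TBv+O(\sqrt\eta\,\|v\|^2).$$

Modulo $\mathbb Rz$, the vector $w_{k-1}$ therefore equals

$$\frac{\|y\|v}{s^Ty}-\frac y{\|y\|}=\frac{\|Bv\|v}{v^TBv}-\frac{Bv}{\|Bv\|}+O(\sqrt\eta).$$

The norm of the main term is the tangent of the angle between $v$ and $Bv$. By the Kantorovich inequality, it is at most $(1-m')/(2\sqrt{m'})\le T+O(\sqrt\eta)$. □

With $c$ from Proposition 2.2, define $U_k=P_k-2c\|g_{k-1}\|$.

**Lemma 3.3.** *There are $\sigma_0\in(0,1/20]$, depending only on $T$ and $\theta_{\min}$, and $\eta>0$, depending also on $\delta$, with the following property. Suppose that Assumption 1 holds, $\sigma\le\sigma_0$, $k$ is regular, and step $k-1$ is not short. Then step $k$ is not short, and*

$$U_{k+1}-U_k\ge c\big(\|g_k\|+\|g_{k-1}\|\big). \tag{15}$$

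**Proof.** We omit the index $k$ from $a,h,e,\tau$. Suppose first that $d_k$ is given by (2). By Lemma 3.2, $d_k=\lambda z+v$ with

$$\|v\|\le W:=h+\theta T'|a-2e|+\theta|e|,\qquad T'=T+O(\sqrt\eta).$$

By (11), $|\lambda|\le2(\tau+\|g_k\|W)$ and $z^Ty_k=O(\eta)$. Hence

$$(1-\sigma)\tau\le y_k^Td_k\le\|y_k\|W+O(\eta)\big(\tau+\|g_k\|W\big),$$

which gives

$$\|y_k\|\ge\big(1-\sigma-O(\eta)\big)\frac\tau W-O(\eta)\|g_k\|. \tag{16}$$

For small $\eta$ we have $T'\le0.4$, and then

$$W\le h+0.4\,\theta|a-e|+1.4\,\theta|e|\le\sqrt{11.6\,\tau}.$$

Since $\tau\ge\|g_k\|^2/2$, we get $\tau/W>\|g_k\|/5$. By (16), step $k$ is not short. If the safeguard is used instead, then $\|y_k\|\ge(1-\sigma)\|g_k\|$ by (7), and the same conclusion holds.

Inequality (15) is equivalent to

$$P_{k+1}-P_k\ge3c\|g_k\|-c\|g_{k-1}\|. \tag{17}$$

By (8), the left side is always at least $-2\sqrt2\|g_k\|$. This proves (17) when $\|g_{k-1}\|\ge(3+3/c)\|g_k\|$.

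In the remaining case, (5) gives $|e|\le2\sigma(4+3/c)\|g_k\|$. Suppose that (2) is used. As $\sigma,\eta\to0$, the right side of (16), divided by $\|g_k\|$, tends uniformly to the quotient in Proposition 2.2 at the point $(a,h)/\|g_k\|$. For suitable $\sigma_0$ and $\eta$, we conclude that

$$\|y_k\|\ge(\sqrt2+3c)\|g_k\|+P_k. \tag{18}$$

If the safeguard is used, then $a\le2e$, so $P_k\le-\|g_k\|+4|e|$. Since $\|y_k\|\ge(1-\sigma)\|g_k\|$ and $3c<2-\sqrt2$, inequality (18) again holds for small $\sigma_0$. Finally, (8) and (18) give (17). □

From now on, $\sigma_0$ and $\eta$ are fixed as in Lemma 3.3.

**Lemma 3.4.** *Suppose that Assumption 1 holds, $\sigma\le\sigma_0$, and the indices $k_1,\dots,k_2$ are all regular. If $\omega_k\le\Omega$ and $\gamma\le\|g_k\|\le\Gamma$ for $k_1-1\le k\le k_2+1$, then*

$$k_2-k_1+1=O\big(1+\log\Omega+\log(\Gamma/\gamma)\big).$$

**Proof.** By Proposition 2.1, at most $\log_2\Omega$ consecutive steps in this range are short. After the first step that is not short, Lemma 3.3 applies at every remaining index up to $k_2$. Since $|U_k|\le2(\|g_k\|+\|g_{k-1}\|)\le4\Gamma$, inequality (15) gives

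$$U_{k+1}-U_k\ge\frac c4\big(|U_k|+\gamma\big),\qquad\text{hence}\qquad\int_{U_k}^{U_{k+1}}\frac{dU}{|U|+\gamma}\ge\log\Big(1+\frac c4\Big).$$

The integral over $[-4\Gamma,4\Gamma]$ equals $2\log(1+4\Gamma/\gamma)$, which bounds the number of these indices. □

We can now prove the main theorem.

**Theorem 3.5.** *Suppose that Assumption 1 and (6) hold, and that the step sizes satisfy (4) with $\sigma\le\sigma_0$. Let $0<\varepsilon<f_0-f^*$ and $Q=\omega_0LR^2/\varepsilon$. Then method (1), with or without the safeguard, satisfies $f_k-f^*\le\varepsilon$ for all*

$$k\ge C\log^3Q,$$

*where $C$ depends only on $T$, $\theta_{\min}$ and $\delta$. For the standard start $d_0=-g_0$, we have $\omega_0=1$.*

**Proof.** Since $f_0\le R^2/2$, we have $Q\ge2\omega_0$. Suppose that $f_{K+1}>\varepsilon$. For $k\le K+1$, convexity and (9) give $\varepsilon/R\le\|g_k\|\le R$. From (5), (7) and (9),

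$$\omega_{k+1}^2\le22\frac{\|s_k\|^2}{s_k^Ty_k}\le25\frac{R\,\omega_k}{\|g_k\|}\le25Q\,\omega_k.$$

By induction, $\omega_k\le25Q$. Lemma 3.4 now shows that every run of consecutive regular indices in $\{1,\dots,K\}$ has length $O(\log Q)$. Furthermore, (5), (7) and (9) give $D_k\ge\delta\|y_k\|^2/2\ge D_{\min}$ for a number $D_{\min}>0$ with $f_0/D_{\min}=O(Q^4)$.

It remains to count the irregular indices. On $[\varepsilon/2,2f_0]$, the function $\Lambda$ increases by at most $2\log(8Q)$. For each integer multiple of $\eta$ that it attains there, choose one point where this value is attained. Let $\mathcal F$ consist of these points and $0$. Then $\mathcal F$ has $O(\log Q)$ elements.

If $k$ is irregular, then either $f_k<2M_k$, or $[f_k-M_k,f_k+M_k]$ contains a point of $\mathcal F$. In both cases $|f_k-F|\le2D_k/\eta$ for some $F\in\mathcal F$, and consequently

$$\int_{f_{k+1}}^{f_{k-1}}\frac{d\phi}{|\phi-F|+D_{\min}}\ge\frac1{2+2/\eta}.$$

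The intervals $(f_{k+1},f_{k-1})$ cover each point at most twice, and the integral over $[0,f_0]$ is $O(\log Q)$. So each $F$ accounts for $O(\log Q)$ irregular indices, and there are $O(\log^2Q)$ in total. Therefore $K=O(\log^3Q)$. □

Locally, only the Hessian at the minimizer matters, and the bound improves.

**Corollary 3.6.** *Suppose that (4) and (6) hold with $\sigma\le\sigma_0$. Suppose that $x_k\to x^*$, where $x^*$ is a strict local minimizer near which $f$ is convex and $C^2$. Let the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\nabla^2f(x^*)$ satisfy*

$$\lambda_2>0,\qquad \frac{\lambda_n-\lambda_2}{2\sqrt{\lambda_2\lambda_n}}<T.$$

*Then there is $c_1>0$, depending only on $T$, $\theta_{\min}$ and $\delta$, such that the following hold.*

*(i) For all large $k$, $f_k-f^*\le\exp(-c_1k^{1/3})$, even if $\lambda_1=0$.*

*(ii) If $f$ is real analytic, then $f_k-f^*\le\exp(-c_1k^{1/2})$ for all large $k$.*

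*(iii) If $\lambda_1>0$ and $\kappa=\lambda_n/\lambda_1$, then*

$$\limsup_{k\to\infty}\,(f_k-f^*)^{1/k}\le\exp\big(-c_1/\log(2\kappa)\big).$$

**Proof.** Let $\mathcal N$ be a small ball around $x^*$, and let $\mathcal V$ be spanned by eigenvectors for $\lambda_2,\dots,\lambda_n$. The level sets in $\mathcal N$ shrink to $x^*$. After finitely many iterates are discarded, Assumption 1 holds with $L\le2\lambda_n$. Theorem 3.5 gives (i).

In cases (ii) and (iii), the implicit function theorem shows that $\Phi$ is analytic, or is $C^2$ with positive second derivative, near its minimizer $t^*$. Hence $\Phi'(t)$ is asymptotic to a positive multiple of $(t-t^*)^{p-1}$ for an even integer $p\ge2$. It follows that

$$\Lambda(F)=(2-2/p)\log F+\mathrm{const}+o(1)\qquad(F\to0).$$

A large index $k$ is therefore regular whenever $M_k\le\eta f_k/8$. After further iterates are discarded, every irregular index satisfies $f_{k-1}\ge(1+\eta^2/8)f_{k+1}$. So $\{1,\dots,K\}$ contains $O(\log(f_0/f_{K+1}))$ irregular indices. Together with the bound $O(\log Q)$ on regular runs, this proves (ii).

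In case (iii), we may assume $\nabla^2f\succeq\mu I$ on $\mathcal N$, with $\mu=1/(4\kappa)$ in the normalization $L=1$. Then $2\mu f_k\le\|g_k\|^2\le2f_k/\mu$. By (7) and (9), $\omega_k\le10\sqrt\kappa$ for $k\ge1$, and we may discard one more iterate. Lemma 3.4 bounds the length of a regular run $k_1,\dots,k_2$ by

$$O\big(\log(2\kappa)+\log(f_{k_1-1}/f_{k_2+1})\big).$$

Summing over the maximal runs gives $K=O\big(\log(2\kappa)\,(1+\log(f_0/f_{K+1}))\big)$, which proves (iii). □

## 4. Comparison of the convex and preconvex classes

In this section the line searches are exact, and $\theta$ is any positive constant unless stated otherwise. Then $e_k=0$, and (2) becomes

$$d_k=-g_k-(\theta-1)a_ku_{k-1}+\theta\frac{y_{k-1}^Tg_k}{s_{k-1}^Ty_{k-1}}s_{k-1},\qquad d_k^Ty_{k-1}=0. \tag{19}$$

In two variables, this determines the search ray independently of $\theta$. So three is the smallest dimension in which the parameter matters.

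### 4.1. The preconvex class in three variables

For quadratics in this dimension, no relation between $\theta$ and the spectrum is needed.

**Theorem 4.1.** *Let $f(x)=\frac12x^TAx$ on $\mathbb R^3$, with eigenvalues $0<\lambda_1\le\lambda_2\le\lambda_3$ and $\kappa=\lambda_3/\lambda_1$. Consider (19) with $\theta>1$, without the safeguard, from any descent direction $d_0$. For $0<\varepsilon<1$, we have $f_k\le\varepsilon f_0$ after at most $C\log(2\kappa)\log(2/\varepsilon)$ iterations, where $C$ depends only on $\theta$ and $\lambda_3/\lambda_2$.*

**Proof.** Normalize $\lambda_2=1$, and let $\nu$ be a unit eigenvector for $\mu=\lambda_1$. Constants in this proof depend on $\theta$ and $\lambda_3$. Put

$$\xi_j=A^{1/2}x_j,\qquad p_j=\frac{A^{1/2}s_j}{\|A^{1/2}s_j\|},\qquad \pi_j=\nu^Tp_j,\qquad b_j=p_j^TAp_j,\qquad z_j=\pi_j\sqrt{b_j}.$$

Let $j\ge1$. By (19) and the exact line search, $p_j\perp p_{j\pm1}$, and $\xi_{j+1}$ spans $\{p_j,p_{j-1}\}^\perp$. Since $g_{j+2}$ is orthogonal to $d_{j+1}$ and $s_j$, (19) gives

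$$\xi_{j+2}^TA\xi_{j+1}+(\theta-1)\frac{(\xi_{j+2}^TAp_j)(\xi_{j+1}^TAp_j)}{b_j}=0. \tag{20}$$

Put $r_\pm=\pi_jp_j+\pi_{j\pm1}p_{j\pm1}$. The vectors $\nu-r_+$ and $\nu-r_-$ are multiples of $\xi_{j+2}$ and $\xi_{j+1}$, so we may substitute them in (20).

Suppose that $\rho=\max\{|\pi_{j-1}|,|\pi_j|,|\pi_{j+1}|\}$ is small. Then $b_j\ge1/2$, and the substitution gives first $\mu=O(\rho^2)$ and then

$$\mu+r_+^TAr_-+(\theta-1)\frac{(r_+^TAp_j)(r_-^TAp_j)}{b_j}=O(\rho^4).$$

In the plane $p_j^\perp$, both $p_{j+1}$ and $p_{j-1}$ are orthogonal to $\nu-\pi_jp_j$ up to $O(\rho)$. Changing the sign of $p_{j+1}$ affects neither $r_+$ nor $|z_{j+1}|$, so we may assume $p_{j+1}=p_{j-1}+O(\rho)$. With $q=p_j^TAp_{j-1}/\sqrt{b_jb_{j-1}}$, we obtain

$$\mu+\theta z_j^2+\theta qz_j(z_{j+1}+z_{j-1})+\big(1+(\theta-1)q^2\big)z_{j+1}z_{j-1}=O(\rho^3). \tag{21}$$

On the span of $p_j$ and $p_{j-1}$, the Rayleigh quotient of $A$ lies in $[1/2,\lambda_3]$. Hence $1-q^2\ge1/(4\lambda_3^2)$.

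The left side of (21) is affine in each of $z_{j+1}$ and $z_{j-1}$. At the vertices of the square $|z_{j\pm1}|\le|z_j|$, it takes the values

$$\mu+(\theta-1)(1-q^2)z_j^2\qquad\text{and}\qquad\mu+\big(\theta(1\pm q)^2+1-q^2\big)z_j^2.$$

Since $\theta>1$, there are $\beta>1$ and $c_2>0$ such that it is at least $\mu+c_2z_j^2$ whenever $|z_{j\pm1}|\le\beta|z_j|$. In that case $\rho=O(|z_j|)$, which contradicts (21) for small $\rho$. Thus there is $\rho_0>0$ such that

$$\rho\le\rho_0\quad\Longrightarrow\quad\max\{|z_{j-1}|,|z_{j+1}|\}>\beta|z_j|\quad\text{and}\quad\mu=O(\rho^2).$$

Consider a run of indices with $|\pi_j|\le\rho_0$. At one of its three middle indices, $|z_j|$ is at least a constant times $\sqrt\mu$. From there, $|z_j|$ grows by a factor greater than $\beta$ per index towards one end of the run. Since $|z_j|\le\sqrt{\lambda_3}$, the run has length $O(\log(2\kappa))$.

Finally, suppose that $|\pi_j|>\rho_0$, and let $k=j+1$. Since $\xi_k\perp p_j$,

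$$\|g_k\|^2\ge\|\xi_k\|^2-(\nu^T\xi_k)^2\ge2\rho_0^2f_k.$$

By (19), $-d_k$ is the $A$-orthogonal projection of $\bar g_k+\theta a_ku_{k-1}$ onto the $A$-orthogonal complement of $s_{k-1}$. Hence $d_k^TAd_k\le\lambda_3(h_k^2+\theta^2a_k^2)\le\theta\lambda_3\tau_k$. Since $\tau_k\ge\|g_k\|^2$,

$$f_k-f_{k+1}=\frac{\tau_k^2}{2d_k^TAd_k}\ge\frac{\rho_0^2}{\theta\lambda_3}f_k.$$

So $f$ decreases by a fixed factor in every $O(\log(2\kappa))$ iterations. □

### 4.2. The convex class, including BFGS

For $\theta=1$ and $\kappa=10$, the orbit in part (i) below has $r=3/5$ and is the example of Crowder and Wolfe [2]. In part (ii), we reach the orbit by a perturbation away from the minimizer. A similar device is used for subspace optimization in [8, Section 4.5].

**Theorem 4.2.** *Let $0<\theta\le1$, $\kappa\ge4$ and $A=\operatorname{diag}(1/\kappa,1,1)$. There is $p>0$ with*

$$p\le\kappa^{-1/2},\qquad(1-\theta)p\le8/\kappa,$$

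*such that the following hold for $r=(1-p)/(1+p)$, with or without the safeguard.*

*(i) For $f(x)=\frac12x^TAx$, there are $x_0$ and a descent direction $d_0$ such that $f_{k+1}=r^2f_k>0$ for all $k$.*

*(ii) For every $\zeta>0$, there is a strongly convex $C^\infty$ function $f$ that equals $\frac12x^TAx$ near $0$ and satisfies $\|\nabla^2f-A\|\le\zeta$ everywhere, together with a point $x_0$, such that the standard start $d_0=-g_0$ gives $f_{k+1}=r^2f_k>0$ for all $k\ge2$.*

*In both cases the steps satisfy (4) for any prescribed $\delta<1/2$.*

**Proof.** (i) Put $\mu=1/\kappa$. For $p>0$ with $p\neq1$, define

$$x_k=r^k\big((2p\mu)^{-1/2},\ \cos k\varphi,\ \sin k\varphi\big),\qquad\cos\varphi=-\frac p{1+p}.$$

With $N=1+1/(2p)$ and $K=(1-\mu)/(1+2p)$, direct calculation gives, for $|i-j|\le2$,

$$x_i^TAx_j=Nr^{2\max\{i,j\}},\qquad g_i^Tg_j=N\big(r^{2\max\{i,j\}}-Kr^{i+j}\big).$$

Thus $s_k$ is a descent direction, $g_{k+1}$ is orthogonal to $s_k$ and $s_{k-1}$, and $s_k\perp y_{k-1}$. The vectors $g_{k+1}$ and $y_{k-1}$ are independent, because $s_{k-1}^Ty_{k-1}>0$. In $\mathbb R^3$, the direction (19) is therefore a positive multiple of $s_k$ as soon as $g_{k+1}^Td_k=0$.

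By the rotational symmetry of the orbit, it suffices to check this for $k=1$. We have

$$g_2^Tg_1=Nr^3(r-K),\qquad g_1^Ty_0=NKr(1-r),$$

$$g_2^Ty_0=NKr^2(1-r),\qquad\|y_0\|^2=N(1-r^2)(1-Kp).$$

So the condition $g_2^Td_1=0$ is

$$G(p):=(r-K)(1-Kp)+(\theta-1)K^2p=0,\qquad\text{where}\quad r-K=\frac{\mu(1+p)-2p^2}{(1+p)(1+2p)}. \tag{22}$$

Since $G(0)=\mu>0$ and $G(\sqrt\mu)<0$, there is a root $p\in(0,\sqrt\mu)$. At this root, $K\ge3/8$ and $(1-\theta)K^2p\le\mu$, which gives the second bound on $p$. Since $g_1^Ty_0>0$, the safeguard is never used. Taking $d_0=s_0$ proves (i).

(ii) Denote the orbit of (i) by $\bar x_k$, and put $s=\bar x_2-\bar x_1$. For small $\epsilon\ge0$, define

$$x_1=\epsilon\bar x_2-s,\qquad g_1=Ax_1,\qquad v=s-\frac{g_1^Ts}{\|g_1\|^2}g_1,$$

$$g_0=\frac{g_1^Ts}{\|v\|^2}v,\qquad x_0=x_1+\frac{\|g_0\|^2}{g_0^TAg_0}g_0.$$

Here $g_1^Ts=-s^TAs<0$, and $v\ne0$ because $s$ is not an eigenvector of $A$. By construction,

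$$g_0^Tg_1=0,\qquad s\in\operatorname{span}\{g_0,g_1\},\qquad s^T(g_1-g_0)=0. \tag{23}$$

At $\epsilon=0$, all these vectors lie in the $A$-invariant plane spanned by $s$ and $As$. The vector $Ax_0-g_0$ is then orthogonal to the basis $\{g_0,s\}$ of this plane, so it vanishes. Hence $g_0-Ax_0\to0$ as $\epsilon\to0$.

Let $x_0^0$ and $x_1^0$ be the points at $\epsilon=0$. Since $x_0^0-x_1^0$ is nonzero and $A$-orthogonal to $x_1^0$, the point $x_0^0$ lies outside the ellipsoid $\{x\mid x^TAx\le(x_1^0)^TAx_1^0\}$. Fix a smooth cutoff function $\chi$ that equals $1$ near $x_0^0$ and has compact support outside this ellipsoid. For small $\epsilon>0$, put

$$f(x)=\tfrac12x^TAx+\chi(x)(g_0-Ax_0)^T(x-x_0).$$

The added term tends to zero in $C^2$ as $\epsilon\to0$, so $f$ has the stated properties. Its gradients at $x_0$ and $x_1$ are $g_0$ and $g_1$.

By (23), the exact steepest descent step from $x_0$ ends at $x_1$. The direction $d_1$ lies in $\operatorname{span}\{g_0,g_1\}$ and is orthogonal to $y_0$, so it is a positive multiple of $s$. The safeguard is not used, because $g_1^Ty_0=\|g_1\|^2>0$. The next exact step ends at $\epsilon\bar x_2$, with the same pair $(s,As)$ as on the orbit. Hence $x_k=\epsilon\bar x_k$ for all $k\ge2$.

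Exact steps on a quadratic satisfy (4) with $\delta=1/2$. For $\delta<1/2$, this persists at the first two steps when $\epsilon$ is small. □

Since $r^2\ge1-4p$, each digit on these orbits costs at least a constant times $\sqrt\kappa+(1-\theta)\kappa$ iterations. On the functions in (ii) we have $\lambda_2=\lambda_3$. So Corollary 3.6(iii) gives $O(\log\kappa)$ iterations per digit for every fixed $\theta\in(1,5]$.

Part (i) also shows that no bound polylogarithmic in $Q$ holds for $\theta\le1$. Take $\varepsilon=f_0/2$. Then $LR^2/\varepsilon=16\kappa$ and $\omega_0^2\le\kappa/(1-r^2)\le p^{-3}$, so $16\kappa\le Q\le16p^{-7/2}$. At least $1/(8p)$ iterations are needed, which is at least a constant times $Q^{2/7}$.

### 4.3. The role of the assumptions

We first show that a second flat direction destroys the logarithmic bound.

**Proposition 4.3.** *Fix any $\theta>0$, and let $A=\operatorname{diag}(\kappa,1,1)$. For large $\kappa$, statements (i) and (ii) of Theorem 4.2 hold with $|r|=1-(4+o(1))/(\theta\kappa)$.*

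**Proof.** Use the same construction with $\mu=\kappa$ and $p=\varpi\kappa$. As $\kappa\to\infty$, locally uniformly in $\varpi>0$, we have $r\to-1$, $K\to K_0=-1/(2\varpi)$ and $G(p)/p\to K_0(1+\theta K_0)$. This limit changes sign at $\varpi=\theta/2$. So (22) has a root $p=(\theta/2+o(1))\kappa$. Since $K$ and $r$ are negative, we again have $g_1^Ty_0>0$, and the rest of the proof is unchanged. □

Next we show that some bound on $L/m$ is needed, even for variable parameters.

**Proposition 4.4.** *There are constants $0<m<L$, a hyperplane $\mathcal V\subset\mathbb R^5$, and smooth convex functions $f^{(N)}$ with bounded level sets, with $\nabla^2f^{(N)}\preceq LI$ and $\nabla^2f^{(N)}\succeq mI$ on $\mathcal V$, that have the following property. From a suitable $x_0$ with $d_0=-g_0$, and for every choice of $\theta_k>0$, the method with exact line searches needs at least $N/7-O(1)$ iterations to reach accuracy $\varepsilon=N/2$. Here $Q=O(N)$, and these steps satisfy (4) for $\delta\le1/5$.*

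**Proof.** Identify $\mathcal V=\mathbb R^4$ with $\mathbb C^2$, using the real inner product. Define

$$q_0=(2,0),\qquad q_1=\Big(-\frac12+\frac{7i}{2\sqrt3},\ \sqrt{\frac{59}3}\Big),\qquad q_{j+2}=\exp(2\pi i/3)\,q_j.$$

For $j=0,\dots,5$, the inner products are

$$q_0^Tq_j=4,\,-1,\,-2,\,-3,\,-2,\,4,\qquad q_1^Tq_j=-1,\,24,\,4,\,-12,\,-3,\,-12.$$

Put $g_j=(-1,q_j)$ and $x_0=0$. Let $s_j=-g_j$ for even $j$, and $s_j=-5g_{j-1}-g_j$ for odd $j$. The inner products give $g_{j+1}^Ts_j=0$ for all $j$.

For odd $j$, the step $s_j$ is a descent direction in $\operatorname{span}\{g_{j-1},g_j\}$ that is orthogonal to $y_{j-1}$, and $a_j>0$. For even $j\ge2$, we have $g_j^Ty_{j-1}=0$, so (19) gives $d_j=-g_j$. Thus the method generates these steps for all choices of $\theta_k$, on any convex function with gradient $g_j$ at $x_j$.

Write $x_j=(t_j,v_j)$. The sequence $v_j$ has period six, and $t_j$ increases alternately by $1$ and $6$. For $l=1,\dots,5$,

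$$q_0^T(v_l-v_0)=-4,\,-23,\,-21,\,-8,\,-6,\qquad q_1^T(v_{1+l}-v_1)=-19,\,-23,\,-31,\,-28,\,-1.$$

By symmetry, $q_j^T(v_l-v_j)\le-1$ whenever $l\not\equiv j\pmod 6$. For small $m>0$, the $j$-th term of

$$\max_{0\le j\le5}\Big\{q_j^T(v-v_j)+\frac m2\|v-v_j\|^2\Big\}$$

is therefore strictly the largest near $v_j$. Convolve this function with a smooth symmetric kernel of small support, and call the result $\psi$. Then $\nabla\psi(v_j)=q_j$, the values $\psi(v_j)$ are all equal, and $mI\preceq\nabla^2\psi\preceq LI$ for some $L>\max\{1,m\}$.

Let $\phi$ be smooth, with $0\le\phi''\le1$ and $\phi(t)=|t|$ for $|t|\ge2$. Put $f^{(N)}(t,v)=\phi(t-N)+\psi(v)$. Then $f_0-f^*=N+O(1)$ and $R=O(N)$. While $t_j\le N-2$, the method follows the orbit above. The successive decreases are $1$ and $6$, against $-g_j^Ts_j=5$ and $25$. This proves all the claims. □

## 5. Concluding remarks

In a narrow valley that is well conditioned across, the order of complexity of the memoryless Broyden family changes at the BFGS formula. Under the conditions of Corollary 3.6, a digit costs $O(\log\kappa)$ iterations in the preconvex class. It can cost order $\sqrt\kappa$ for BFGS, and order $\kappa$ for each fixed parameter in $(0,1)$. Theorem 3.5 gives a polylogarithmic bound even when the valley floor satisfies no growth condition.

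These are worst-case statements about a restricted class, and they count iterations rather than function evaluations. They do not conflict with the finite termination of BFGS on exact quadratics from the standard start, or with its good results on the test set of [11]. Our constant $\sigma_0$ is small and has not been optimized, so the loose line search used in those experiments is not covered. Neither are the variable rules of [11], which reduce to $\theta=1$ under exact line searches. We do not know the largest admissible ratio $L/m$, whether the exponent $3$ in Theorem 3.5 is optimal, or whether Theorem 4.1 extends to higher dimensions.
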